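\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\Cb}{C_{\mathrm b}}
\newcommand{\Cc}{C_{\mathrm c}}
\newcommand{\Cr}{C_{\mathcal R}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\Ridge}{\mathrm{Ridge}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{When depth is redundant in noncompact uniform approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
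\maketitle

\begin{abstract}
Call a continuous activation function \emph{shallow} if, for every $n$, its deep networks can be approximated by its networks with one hidden layer, uniformly on all of $\R^n$. Van Nuland proved that functions vanishing at infinity are shallow and that sigmoids are not. Assuming nothing but continuity, we prove that a shallow activation function is the sum of an affine function and a bounded, uniformly continuous function that is either almost periodic or vanishes in the mean. For every other nonpolynomial activation function, some network with two hidden layers and three inputs has positive distance from all one-layer networks, whatever continuous activation functions they use. Under a mild asymptotic assumption this gives a complete classification, in which exactly two nontrivial C*-algebras occur: the commutative counterparts of the Weyl algebra and of the resolvent algebra. Without that assumption the classification fails. We construct bounded entire shallow activation functions that give rise to uncountably many further C*-algebras, and we show that shallowness is not preserved by uniform limits.
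\end{abstract}

\section{Introduction}

On a compact input space, depth has no influence on which functions can be approximated by neural networks. One hidden layer suffices for every continuous nonpolynomial activation function \cite{LLPS}, and the advantage of depth is one of efficiency \cite{ES}.

On the whole of $\R^n$, with the supremum norm, the situation depends on the activation function $\varphi$. Continuous functions vanishing at infinity can still be approximated with one hidden layer. For sigmoids this goes back to Ito \cite{Ito91,Ito92} and Chen, Chen and Liu \cite{CCL}, and van Nuland \cite{vN24} proved it for the optimal class of activation functions. He also determined the uniform closure of the deep networks when $\varphi$ is nonconstant with finite limits at $\pm\infty$. If the limits differ and $n\geq2$, a second hidden layer enlarges the closure. If they agree, it does not, and the one-layer networks are dense in a C*-algebra, the commutative resolvent algebra $\Cr(\R^n)$ of \cite{vN19}.

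The latter fact is remarkable, because there is no evident reason why a product of two neurons should be globally close to a sum of neurons. We ask how exceptional it is: \emph{for which continuous $\varphi$ can one hidden layer uniformly approximate all deeper networks?} We call such $\varphi$ shallow.

We know of no earlier study of this question beyond \cite{vN24}. In the spaces $L^p(\R^n)$, treated in \cite{WQ,NWNG}, it degenerates, since for $n\geq2$ they contain no nonzero one-layer network \cite[Theorem 6.1]{vN24}.

\subsection{A dichotomy}

There is an elementary second source of examples. Products of plane waves are plane waves, so almost periodic activation functions are shallow. They lead to the algebra $\AP(\R^n)$ of almost periodic functions. Adding a linear term does no harm, so the Snake function $x+\sin^2x$ of \cite{ZHU} is shallow too. The algebras $\AP(\R^n)$ and $\Cr(\R^n)$ are the classical counterparts of two C*-algebras for the canonical commutation relations, the Weyl algebra and the resolvent algebra \cite{BG}.

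Our first main result says that every shallow function resembles one of these examples. Up to an affine term, it is either almost periodic, or it is bounded and its modulus has small average over all long intervals. No growth or smoothness assumption is made. This excludes at once sigmoids, ReLU and its powers, $e^x$, $\log(1+x^2)$, $x\cos x$, $\cos(x^2)$ and $\sin\log(1+x^2)$. It also excludes $\sin x+e^{-x^2}$, although both summands are shallow. The obstruction persists if every neuron of the one-layer network may choose its own activation function.

\subsection{More than two algebras}

It is tempting to conclude that $\AP(\R^n)$ and $\Cr(\R^n)$ are the only nontrivial algebras that can occur. We prove this for a class that contains all asymptotically polynomial and all asymptotically periodic activation functions. Our second main result is that it is false in general. Any sufficiently sparse infinite train of bumps, such as $\sum_k e^{-(x-2^k)^2}$, becomes shallow after a suitable, arbitrarily small perturbation.

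The construction starts from the integral of ridge functions over all directions, which is the method of \cite{Ito91} and \cite[Section 3]{vN24}. Discretising this integral approximates one bump at the price of finitely many faint, infinitely long strips. The new difficulty is that infinitely many bumps must be approximated with the same finite set of directions, and their strips must not pile up anywhere in the plane. We show that random directions achieve this.

\section{Notation and summary of main results}

We largely use the notation of \cite{vN24}. Functions are real-valued unless stated otherwise. The spaces $C$, $\Cb$, $C_0$ and $\Cc$ have their usual meaning. A bar denotes closure under uniform convergence on the whole space, also for sets of unbounded functions. For $\varphi\in C(\R)$, let $\cN^0_\varphi(\R^n)$ be the space of linear forms on $\R^n$, and put
\[
\cN^l_\varphi(\R^n):=\spn\{\varphi\circ(f+b) : f\in\cN^{l-1}_\varphi(\R^n),\ b\in\R\},\qquad
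\cN^\infty_\varphi(\R^n):=\bigcup_{l\geq1}\cN^l_\varphi(\R^n).
\]
For $l\geq1$ and $\varphi\neq0$ these spaces contain the constants. The function $\varphi$ is \textbf{shallow} if $\cN^\infty_\varphi(\R^n)\subseteq\overline{\cN^1_\varphi(\R^n)}$ for all $n\in\N$.

We let $\Ridge(\R^n)$ be the span of all ridge functions $x\mapsto h(a\cdot x)$, with $a\in\R^n$ and $h:\R\to\C$ continuous. It contains all one-layer networks with continuous activation functions. We write $(f\otimes g)(x,y):=f(x)g(y)$ and $\Delta_vf:=f(\cdot+v)-f$. The average of $f$ over a bounded interval $I$ is denoted by $M_If$.

The almost periodic functions form the algebra
\[
\AP(\R^n):=\overline{\spn}\{x\mapsto\cos(a\cdot x+b) : a\in\R^n,\ b\in\R\}.
\]
A complex function is almost periodic if its real and imaginary parts are. The algebra $\Cr(\R^n)$ is the closed span of the functions $g\circ P$ with $P:\R^n\to\R^k$ linear, $g\in C_0(\R^k)$ and $k\geq0$. By \cite[Theorem 4.5]{vN24},
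\begin{equation}\label{eq:vN}
\overline{\cN^1_\varphi(\R^n)}=\overline{\cN^\infty_\varphi(\R^n)}=\Cr(\R^n)\qquad(\varphi\in C_0(\R)\setminus\{0\}).
\end{equation}
Finally, the functions that \textbf{vanish in the mean} form the space
\[
Z(\R):=\Big\{f\in\Cb(\R)\text{ uniformly continuous} : \lim_{R\to\infty}\sup_{|I|=R}M_I|f|=0\Big\}.
\]
It is closed, contains $C_0(\R)$, and is invariant under invertible affine substitutions.

Our first main result is proved in Section \ref{sct:unbounded}.

\begin{thm}\label{thm:dichotomy}
Let $\varphi\in C(\R)$ be nonpolynomial, and suppose that
\begin{equation}\label{eq:H}
\cN^2_\varphi(\R^3)\subseteq\overline{\Ridge(\R^3)}.
\end{equation}
Then $\varphi(x)=ax+\psi(x)$, where $a\in\R$ and either $\psi\in\AP(\R)$ or $\psi\in\R1+Z(\R)$. If $\varphi$ is bounded, it is enough to assume \eqref{eq:H} with $\R^2$ in place of $\R^3$.
\end{thm}

It reduces shallowness to the approximability of a single bounded function of two variables.

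\begin{thm}\label{thm:criterion}
For $\varphi\in C(\R)$ the following are equivalent.
\begin{enumerate}
\item $\varphi$ is shallow.
\item $\cN^2_\varphi(\R^3)\subseteq\overline{\cN^1_\varphi(\R^3)}$.
\item $\varphi(x)=ax+\psi(x)$, where $a\in\R$, $\psi\in\Cb(\R)$ and $\psi\otimes\psi\in\overline{\cN^1_\psi(\R^2)}$.
\end{enumerate}
Every $\psi$ as in 3 lies in $\AP(\R)$ or in $\R1+Z(\R)$. Conversely, every $\psi$ in $\AP(\R)$ or in $\R1+C_0(\R)$ is as in 3.
\end{thm}

For functions with regular behaviour at infinity, the necessary and the sufficient condition coincide.

\begin{cor}\label{cor:tame}
Let $\varphi\in C(\R)$. Suppose that $\varphi=q_\pm+p_\pm+o(1)$ at $\pm\infty$, where $p_\pm\in\AP(\R)$ and $q_\pm$ is convex or concave near $\pm\infty$. Then $\varphi$ is shallow if and only if it is the sum of an affine function and an element of $\AP(\R)\cup C_0(\R)$.
\end{cor}
\begin{proof}
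By Theorem \ref{thm:criterion}, it suffices to show that $\zeta(x):=\varphi(x)-ax-b$ lies in $C_0(\R)$ whenever it lies in $Z(\R)$. Near $\pm\infty$, the function $q_\pm(x)-ax-b$ is then bounded and convex or concave, so it has a limit. Hence $\zeta=\tilde p_\pm+o(1)$ with $\tilde p_\pm\in\AP(\R)$. The almost periodic function $|\tilde p_\pm|$ has mean value zero, so $\tilde p_\pm=0$.
\end{proof}

The asymptotic assumption cannot be dropped. This is our second main result, of which a more precise form is Theorem \ref{thm:perturbation}.

\begin{thm}\label{thm:exotic}
There are uncountably many shallow functions $\varphi\in Z(\R)$, each extending to an entire function, such that for every $n$ the algebras $\overline{\cN^1_\varphi(\R^n)}$ are pairwise distinct and strictly contain $\Cr(\R^n)$. There is also a function in $Z(\R)$ that is a uniform limit of shallow functions but is not shallow.
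\end{thm}

Inside $Z(\R)$, then, shallowness is unstable under arbitrarily small perturbations. There we have the criterion of Theorem \ref{thm:criterion}, but no explicit list of the functions that satisfy it.

\section{Products that are approximable by ridge functions}\label{sct:products}

In this section we prove that a bounded function $f$ with $f\otimes f\in\overline{\Ridge(\R^2)}$ satisfies the dichotomy. The method is to average over one variable, for which we first need bounded ridge functions.

We use a theorem of Whitney \cite{Whitney} (see also \cite{AB}): if $h\in C(\R)$ and $\sup_{s,t}|\Delta_s^kh(t)|<\infty$ for some $k$, then $h$ is the sum of a polynomial and a bounded function. Isolating one ridge function by difference operators is a standard device, cf.\ \cite{Pinkus}.

\begin{lem}\label{lem:bounded}
Every bounded $F\in\overline{\Ridge(\R^n)}$ is a uniform limit of finite sums of bounded continuous ridge functions.
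\end{lem}
\begin{proof}
It suffices to treat a bounded sum $S(x)=\sum_{j=1}^mh_j(a_j\cdot x)$ with nonzero, pairwise linearly independent $a_j$. Fix $j$. For $i\neq j$ choose $v_i$ with $a_i\cdot v_i=0$ and $a_j\cdot v_i=1$. Then
\[
\Big(\prod_{i\neq j}\Delta_{sv_i}\Big)S(x)=(\Delta_s^{m-1}h_j)(a_j\cdot x)
\]
is bounded in $(s,x)$. By Whitney's theorem, applied to real and imaginary parts, $h_j=p_j+\tilde h_j$ with $p_j$ a polynomial and $\tilde h_j$ bounded. The polynomial $\sum_jp_j(a_j\cdot x)$ is then bounded, hence constant.
\end{proof}

\begin{lem}\label{lem:averages}
Let $F\in\overline{\Ridge(\R^3)}$ be bounded.
\begin{enumerate}
\item If $\eta\in\Cc(\R)$ and $\int\eta=0$, then $(x,z)\mapsto\int F(x,y,z)\eta(y)\,dy$ is uniformly continuous.
\item If $y_0,y_1\in\R$ and $K(x,z):=F(x,y_1,z)-F(x,y_0,z)$, then
\[
\lim_{R\to\infty}\ \sup_{z\in\R}\ \sup_{|I|,|I'|\geq R}|M_IK(\cdot,z)-M_{I'}K(\cdot,z)|=0.
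\]
\end{enumerate}
\end{lem}
\begin{proof}
Both properties are preserved by sums and uniform limits. By Lemma \ref{lem:bounded} we may therefore take $F=h(\alpha x+\beta y+\gamma z)$ with $h$ bounded.

If $\beta=0$, the integral in 1 vanishes. Otherwise it is the convolution of $h$ with an integrable function, evaluated at $\alpha x+\gamma z$, and so it is uniformly continuous.

If $\alpha=0$, then $K$ does not depend on $x$. Otherwise $K(\cdot,z)=\Delta_sF(\cdot,y_0,z)$ with $s=\beta(y_1-y_0)/\alpha$, so $|M_IK(\cdot,z)|\leq2|s|\,\|h\|_\infty/|I|$.
\end{proof}

By a \textbf{mean} we understand a functional $M=\lim_kM_{I_k}$ on the bounded continuous functions $\R\to\C$, where $|I_k|\to\infty$ and the limit is taken along a free ultrafilter. Means are positive and translation invariant. Writing $e_\lambda(x):=e^{i\lambda x}$, we have $Me_\lambda=0$ for real $\lambda\neq0$.

Suppose that $f,g:\R\to\C$ are bounded and continuous, with $f\otimes g\in\overline{\Ridge(\R^2)}$. For every $\epsilon>0$, Lemma \ref{lem:bounded} provides $c_j\in\R$ and bounded continuous $G,h_j$ such that
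\begin{equation}\label{eq:product}
\Big|f(x)g(y)-G(y)-\sum_{j=1}^mh_j(x+c_jy)\Big|\leq\epsilon\qquad(x,y\in\R).
\end{equation}
One nonzero frequency in $f$ is enough to make $g$ almost periodic.

\begin{lem}\label{lem:transfer}
Let $f,g$ be as above. If $M(fe_{-\lambda})\neq0$ for some mean $M$ and some $\lambda\in\R\setminus\{0\}$, then $g$ is almost periodic.
\end{lem}
\begin{proof}
Multiply the expression in \eqref{eq:product} by $e_{-\lambda}(x)$ and apply $M$ in the variable $x$. By translation invariance,
\[
\Big|M(fe_{-\lambda})\,g(y)-\sum_jM(h_je_{-\lambda})\,e^{i\lambda c_jy}\Big|\leq\epsilon\qquad(y\in\R).
\]
So $g$ is a uniform limit of trigonometric polynomials.
\end{proof}

A bounded function may have no frequencies at all without vanishing in the mean. The point of the next proof is that \eqref{eq:product} with $g=f$ rules this out.

\begin{prop}\label{prop:square}
If $f\in\Cb(\R)$ and $f\otimes f\in\overline{\Ridge(\R^2)}$, then $f\in\AP(\R)$ or $f\in\R1+Z(\R)$.
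\end{prop}
\begin{proof}
We may assume that $f$ is nonconstant, and we apply Lemma \ref{lem:averages} to $F(x,y,z)=f(x)f(y)$. Choosing $\eta$ with $\int\eta=0$ and $\int f\eta=1$ shows that $f$ is uniformly continuous. Choosing $y_0,y_1$ with $f(y_0)\neq f(y_1)$ shows that $M_If$ converges to a constant $b$ as $|I|\to\infty$. Replacing $f$ by $f-b$ changes $f\otimes f$ by ridge functions, so we may assume that $Mf=0$ for every mean $M$.

Suppose that $f\notin Z(\R)$. Then there is a mean $M$ with $\gamma:=M(f^2)>0$. Let $\mathcal H$ be the Hilbert space obtained from the semi-inner product $(g\,|\,h):=M(g\bar h)$. The translations $U_th:=h(\cdot+t)$ act unitarily on $\mathcal H$. Since $f$ is uniformly continuous, they are strongly continuous on the closed span $\mathcal H_0$ of the translates of $f$. If $P$ is the projection onto $\mathcal H_0$, then
\[
M\big(h(\cdot+t)f\big)=(Ph\,|\,U_{-t}f).
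\]
By Stone's theorem, this function of $t$ is the Fourier transform of a finite complex measure.

Now multiply the expression in \eqref{eq:product}, with $g=f$, by $f(x)$, and apply $M$ in $x$. The term $G$ disappears because $Mf=0$. We obtain a finite complex measure $\mu$, depending on $\epsilon$, such that $\hat\mu(y):=\int e^{i\xi y}d\mu(\xi)$ satisfies
\begin{equation}\label{eq:FS}
\|\gamma f-\hat\mu\|_\infty\leq\epsilon\|f\|_\infty.
\end{equation}
Let $\nu$ be the nonatomic part of $\mu$. As in Wiener's lemma,
\[
M_I|\hat\nu|^2\leq\iint\min\Big(1,\frac{2}{|I|\,|\xi-\xi'|}\Big)\,d|\nu|(\xi)\,d|\nu|(\xi')\longrightarrow0\qquad(|I|\to\infty),
\]
so $M(f\hat\nu)=0$ by the Cauchy--Schwarz inequality. Moreover, $\hat\mu-\hat\nu$ is an absolutely convergent series of exponentials $e_\lambda$.

If $M(fe_{-\lambda})$ vanished for all $\lambda\in\R$, we would thus have $M(f\hat\mu)=0$. Then \eqref{eq:FS} would give $\gamma^2\leq\epsilon\|f\|_\infty^2$, which is false for small $\epsilon$. So $M(fe_{-\lambda})\neq0$ for some $\lambda$, and $\lambda\neq0$ since $Mf=0$. By Lemma \ref{lem:transfer}, $f\in\AP(\R)$.
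\end{proof}

\section{Activation functions that are bounded up to a linear term}\label{sct:bounded}

We now relate products to depth. We use the theorem of \cite{LLPS}: for nonpolynomial $\varphi\in C(\R)$, the space $\cN^1_\varphi(\R^k)$ is dense in $C(\R^k)$ for uniform convergence on compact sets.

\begin{lem}\label{lem:products}
Let $\varphi\in C(\R)$ be nonpolynomial. If $f_1,\ldots,f_k\in\overline{\cN^1_\varphi(\R^n)}$ are bounded, then $f_1\cdots f_k\in\overline{\cN^2_\varphi(\R^n)}$.
\end{lem}
\begin{proof}
We may assume that $f_i\in\cN^1_\varphi(\R^n)$. Let $g\in\cN^1_\varphi(\R^k)$ approximate $t\mapsto t_1\cdots t_k$ on a cube containing the range of $(f_1,\ldots,f_k)$. Then $g(f_1,\ldots,f_k)\in\cN^2_\varphi(\R^n)$ approximates the product uniformly.
\end{proof}

By \cite[Lemma 4.3]{vN24}, all networks with a bounded activation function lie in the closed algebra generated by the one-layer networks. So two hidden layers suffice for every $\varphi\in\Cb(\R)$, and for bounded $\varphi$ the only question about depth is whether one suffices.

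\begin{prop}\label{prop:criterion}
Let $\psi\in\Cb(\R)$ be nonconstant, $a\in\R$, and $\varphi(x):=ax+\psi(x)$. The following are equivalent.
\begin{enumerate}
\item $\varphi$ is shallow.
\item $\cN^2_\varphi(\R^2)\subseteq\overline{\cN^1_\varphi(\R^2)}$.
\item $\psi\otimes\psi\in\overline{\cN^1_\psi(\R^2)}$.
\end{enumerate}
In that case $\overline{\cN^1_\psi(\R^n)}$ is an algebra for every $n$.
\end{prop}
\begin{proof}
Put $\cA:=\overline{\cN^1_\psi(\R^n)}$ and $L:=\{a\ell : \ell\text{ a linear form on }\R^n\}$. Since $N^{-1}\varphi\circ(N\ell)\to a\ell$ uniformly, $\overline{\cN^1_\varphi(\R^n)}$ contains $L$, and hence also $\cA$. The space $L+\cA$ is closed, because two of its elements at finite distance have the same linear part. Therefore
\begin{equation}\label{eq:L+A}
\overline{\cN^1_\varphi(\R^n)}=L+\cA,
\end{equation}
and the bounded elements of this space form $\cA$.

Clearly 1 implies 2. By \eqref{eq:L+A} and Lemma \ref{lem:products}, $\psi\otimes\psi$ is a bounded element of $\overline{\cN^2_\varphi(\R^2)}$, so 2 implies 3.

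Assume 3. Composing with affine maps $\R^n\to\R^2$ shows that the product of any two $\psi$-neurons lies in $\cA$. So $\cA$ is a closed unital algebra. By the Weierstrass theorem, $\chi\circ f\in\cA$ for all $f\in\cA$ and $\chi\in C(\R)$. By Proposition \ref{prop:square}, $\psi$ is uniformly continuous.

Let $\ell\in L$, $f\in\cA$ and $\delta>0$. Take a finite continuous partition of unity $(\chi_i)$ on the range of $f$, with $\chi_i$ supported in $[t_i-\delta,t_i+\delta]$. The function
\[
\sum_i(\chi_i\circ f)\cdot\big(\psi\circ(\ell+t_i)\big)\in\cA
\]
differs from $\psi\circ(\ell+f)$ by at most $\sup_{|s|\leq\delta}\|\Delta_s\psi\|_\infty$. Hence $\psi\circ(\ell+f)\in\cA$, and $\varphi\circ(\ell+f)\in L+\cA$. By induction on the number of layers, $\cN^\infty_\varphi(\R^n)\subseteq L+\cA$, which is 1.
\end{proof}

The following is a classical consequence of Bohr's theory.

\begin{lem}\label{lem:AP}
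If $\psi\in\AP(\R)$ is nonconstant, then $\overline{\cN^1_\psi(\R^n)}=\AP(\R^n)$.
\end{lem}
\begin{proof}
The inclusion $\subseteq$ is clear. Some Fourier--Bohr coefficient $\beta=M(\psi e_{-\lambda})$ with $\lambda\neq0$ is nonzero, and
\[
\frac1R\int_0^R\psi(x+t)e^{-i\lambda t}\,dt\longrightarrow\beta e^{i\lambda x}\qquad(R\to\infty)
\]
uniformly in $x$. The real and imaginary parts of the left-hand side lie in the closed span of the translates of $\psi$. Hence $\cos\in\overline{\cN^1_\psi(\R)}$, which gives $\supseteq$.
\end{proof}

\section{Unbounded activation functions}\label{sct:unbounded}

Until Section \ref{sct:proofs}, $\varphi\in C(\R)$ is unbounded and nonpolynomial, and satisfies \eqref{eq:H}. By restriction, \eqref{eq:H} also holds on $\R^2$. Lemma \ref{lem:products} and Proposition \ref{prop:square} then show that
\begin{equation}\label{eq:bounded elements}
\cN^1_\varphi(\R)\cap\Cb(\R)\subseteq\AP(\R)\cup(\R1+Z(\R)).
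\end{equation}
For a function such as $e^x$, the left-hand side consists of constants. Our first task is to show that \eqref{eq:H} prevents this.

We use Schwartz's theorem \cite{Schwartz}: a translation invariant space of continuous functions $\R\to\C$ that is closed under uniform convergence on compact sets is, in that topology, the closed span of the functions $t^ke^{\lambda t}$ ($k\geq0$, $\lambda\in\C$) that it contains.

\begin{lem}\label{lem:existence}
The space $\cN^1_\varphi(\R)$ contains a bounded nonconstant function.
\end{lem}
\begin{proof}
Let $V$ be the closure, for uniform convergence on compact sets, of the complex span of the translates of $\varphi$. We claim that $e^{\lambda t}\in V$ for some $\lambda\in\C\setminus\{0\}$. Otherwise, by translation invariance, $V$ contains no $t^ke^{\lambda t}$ with $\lambda\neq0$, so it is the closed span of monomials. Their degrees are unbounded because $\varphi$ is not a polynomial. Then $V$ contains all polynomials, hence all continuous functions, a contradiction. Fix such a $\lambda$.

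The functions $e^{\lambda\varphi}$ and $e^{-\lambda\varphi}$ are not both exponential polynomials. If they were, the first would extend to an entire function of exponential type without zeros. This has the form $e^{\alpha x+\beta}$, so $\varphi$ would be affine. Choose $\sigma\in\{\pm1\}$ such that $k:=e^{\sigma\lambda\varphi}$ is not an exponential polynomial. Put $u:=\varphi-\varphi(0)$ and $w(y):=\sigma\varphi(y_1)+\sigma\varphi(y_2)$ for $y\in\R^2$.

By \eqref{eq:H}, the two networks
\[
(x,y)\mapsto\varphi\big(\pm u(x)+w(y)\big)\qquad(x\in\R,\ y\in\R^2)
\]
are within distance $1$ of finite sums of ridge functions. Choose nonzero $v_1,\ldots,v_m\in\R^2$, $m\geq1$, such that each of these ridge functions is constant along one of the vectors $(0,v_i)$. For $s\in\R$, the operator $D_s:=\Delta_{sv_1}\cdots\Delta_{sv_m}$, acting on $y$, annihilates all of them. Define operators on functions of one variable by
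\[
(T_{s,y}g)(t):=\sum_{J\subseteq\{1,\ldots,m\}}(-1)^{m-\#J}\,g\Big(t+w\Big(y+s\sum_{i\in J}v_i\Big)\Big).
\]
Then $|(T_{s,y}\varphi)(\pm u(x))|\leq2^m$ for all $x$. The ranges of $u$ and $-u$ together cover $\R$, so $T_{s,y}\varphi$ is a bounded element of $\cN^1_\varphi(\R)$.

Suppose that $T_{s,y}\varphi$ is constant for all $s$ and $y$. Since $T_{s,y}$ is continuous and commutes with translations, it maps all of $V$ to constants. It maps $e^{\lambda t}$ to $e^{\lambda t}D_s(k\otimes k)(y)$, so $D_s(k\otimes k)=0$. Dividing by $s^m$ and letting $s\to0$, we find, in the sense of distributions,
\[
0=\prod_{i=1}^m(v_i\cdot\nabla)(k\otimes k)=\sum_{j=0}^mr_j\,k^{(j)}\otimes k^{(m-j)},
\]
where the constants $r_j$ are not all zero. Hence $k,k',\ldots,k^{(m)}$ are linearly dependent. This makes $k$ an exponential polynomial, a contradiction.
\end{proof}

By \eqref{eq:bounded elements}, there are now two cases.

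\subsection{The almost periodic case}

We use Bohr's theorem on mean motion \cite{Bohr,JT}: if $\varphi\in C(\R)$ and $e^{i\varphi}$ is almost periodic, then $\varphi(x)=ax+\psi(x)$ with $a\in\R$ and $\psi\in\AP(\R)$.

\begin{lem}\label{lem:AP case}
If $\cN^1_\varphi(\R)$ contains a nonconstant $h\in\AP(\R)$, then $\varphi(x)=ax+\psi(x)$ with $a\in\R$ and $\psi\in\AP(\R)$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:AP}, $\cos$ and $\sin$ lie in $\overline{\cN^1_h(\R)}\subseteq\overline{\cN^1_\varphi(\R)}$. Composing them with $h(x)+\varphi(y)$ shows that the real and imaginary parts of $e^{ih}\otimes e^{i\varphi}$ lie in $\overline{\cN^2_\varphi(\R^2)}\subseteq\overline{\Ridge(\R^2)}$. The function $e^{ih}$ is almost periodic and nonconstant, so it has a nonzero frequency. By Lemma \ref{lem:transfer}, $e^{i\varphi}$ is almost periodic, and Bohr's theorem applies.
\end{proof}

\subsection{The case of vanishing mean}\label{sct:null}

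In this subsection we assume that $\cN^1_\varphi(\R)$ contains a nonzero $h\in Z(\R)$. After an affine substitution and a rescaling, $h(1)-h(0)=1$. Put $v:=h-h(0)$, so that $v(0)=0$ and $v(1)=1$. For every $u\in\cN^1_\varphi(\R)$, the function
\[
F_u(x,y,z):=h\big(u(x)-u(z)+v(y)\big)
\]
is a bounded element of $\cN^2_\varphi(\R^3)$, so Lemma \ref{lem:averages} applies to it.

\begin{lem}\label{lem:increments}
Every $u\in\cN^1_\varphi(\R)$ satisfies $\sup_{|s|\leq R}\|\Delta_su\|_\infty<\infty$ for all $R>0$.
\end{lem}
\begin{proof}
As $h\circ v$ is nonconstant, there is an $\eta\in\Cc(\R)$ with $\int\eta=0$ such that $\Psi(t):=\int h(t+v(y))\eta(y)\,dy$ satisfies $\Psi(0)=1$. Since $\Psi\in Z(\R)$, there is a $t_0>0$ with $\Psi(t_0)<\frac12$.

By Lemma \ref{lem:averages}(1), $\Psi(u(x)-u(z))$ is uniformly continuous. It therefore exceeds $\frac12$ on a strip $|x-z|\leq\delta$. On this connected strip, $u(x)-u(z)$ takes the value $0$ and omits the value $t_0$, so it stays below $t_0$. By symmetry, $\|\Delta_su\|_\infty\leq t_0$ for $|s|\leq\delta$. The triangle inequality gives the claim.
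\end{proof}

\begin{lem}\label{lem:u bounded}
If $u\in\cN^1_\varphi(\R)$ and $\Delta_su\in Z(\R)$ for all $s\in\R$, then $u$ is bounded.
\end{lem}
\begin{proof}
Put $\Phi:=\Delta_1h\in Z(\R)$, so that $\Phi(0)=1$, and
\[
K(x,z):=F_u(x,1,z)-F_u(x,0,z)=\Phi(u(x)-u(z)).
\]
By Lemma \ref{lem:averages}(2), there is an $R>0$ such that
\begin{equation}\label{eq:quarter}
|M_{[x,x+R]}K(\cdot,z)-M_{[z,z+R]}K(\cdot,z)|\leq\tfrac14\qquad(x,z\in\R).
\end{equation}
As $\Phi$ is bounded and uniformly continuous, $|\Phi(t)-\Phi(t')|\leq\frac1{16}+C|t-t'|$ for some $C>0$. Define
\[
W(x):=\frac1R\int_0^R|\Delta_su(x)|\,ds,\qquad X:=\Big\{x\in\R : W(x)\leq\frac1{16C}\Big\}.
\]
By Lemma \ref{lem:increments} and dominated convergence,
\[
\sup_{|I|=R'}M_IW\leq\frac1R\int_0^R\sup_{|I|=R'}M_I|\Delta_su|\,ds\longrightarrow0\qquad(R'\to\infty).
\]
So $X$ meets every interval of some fixed length.

For $x\in X$ and all $z$ we have $|M_{[x,x+R]}K(\cdot,z)-K(x,z)|\leq\frac18$. Fix $z\in X$. Since $K(z,z)=1$, it follows from \eqref{eq:quarter} that
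\[
\Phi(u(x)-u(z))\geq\tfrac12\qquad(x\in X).
\]
If $u$ were unbounded, its range would contain a half-line. By Lemma \ref{lem:increments}, all values of $u$ lie within a fixed distance of $u(X)$. So the set $\{\Phi\geq\frac12\}$ would have bounded gaps in a half-line. As $\Phi$ is uniformly continuous, this contradicts $\Phi\in Z(\R)$.
\end{proof}

\subsection{Conclusion of the proofs}\label{sct:proofs}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
If $\varphi$ is bounded, then $\varphi\otimes\varphi\in\overline{\cN^2_\varphi(\R^2)}$ by Lemma \ref{lem:products}, and Proposition \ref{prop:square} applies.

Let $\varphi$ be unbounded. By \eqref{eq:bounded elements} and Lemma \ref{lem:AP case}, we may assume that all bounded elements of $\cN^1_\varphi(\R)$ lie in $\R1+Z(\R)$. By Lemma \ref{lem:existence}, we are then in the situation of Section \ref{sct:null}. By Lemma \ref{lem:increments}, each $\Delta_s\varphi$ is bounded, so $\Delta_s\varphi-a(s)\in Z(\R)$ for some $a(s)\in\R$. The same lemma gives
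\[
a(s)=\lim_{|R|\to\infty}\frac1R\int_0^R\Delta_s\varphi
=\lim_{|R|\to\infty}\frac1R\int_R^{R+s}\varphi
=\lim_{|R|\to\infty}\frac{s\,\varphi(R)}R.
\]
Put $a:=a(1)$ and $\psi(x):=\varphi(x)-ax$. Then $\psi(x)=o(|x|)$, and $\Delta_s\psi\in Z(\R)$ for all $s$.

The function $u(x):=\varphi(2x)-2\varphi(x)=\psi(2x)-2\psi(x)$ satisfies the hypotheses of Lemma \ref{lem:u bounded}, so it is bounded. Letting $k\to\infty$ in
\[
\psi(x)=2^{-k}\psi(2^kx)-\sum_{j=0}^{k-1}2^{-j-1}u(2^jx)
\]
shows that $\psi$ is bounded. By \eqref{eq:L+A} and Lemma \ref{lem:products}, $\psi\otimes\psi\in\overline{\cN^2_\varphi(\R^2)}\subseteq\overline{\Ridge(\R^2)}$. Proposition \ref{prop:square} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Affine functions satisfy all three conditions. A polynomial $\varphi$ of degree $d\geq2$ satisfies none, because $\varphi\circ\varphi$ has infinite distance from the polynomials of degree at most $d$.

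Let $\varphi$ be nonpolynomial. Trivially 1 implies 2. If 2 holds, then $\varphi$ is bounded up to a linear term by Theorem \ref{thm:dichotomy}. As 2 also holds on $\R^2$, Proposition \ref{prop:criterion} gives 3. The same proposition shows that 3 implies 1. The last two assertions follow from Proposition \ref{prop:square}, Lemma \ref{lem:AP} and \eqref{eq:vN}.
\end{proof}

\section{Shallow activation functions with infinitely many bumps}\label{sct:exotic}

We construct a space $\cT$ of sparse trains of bumps whose products can be approximated by ridge functions made from $\cT$ itself. We then pack countably many elements of $\cT$ into one activation function.

\subsection{Thin sets and their projections}

We write $\br x:=1+\|x\|$, and $\pi_c(x,y):=x+cy$ for $c\in\R$.

\begin{defn}
A family $(d_i)$ of points of $\R^k$ is \textbf{sparse} if $\sum_i\br{d_i}^{-\theta}<\infty$ for every $\theta>0$. A nonempty set $E\subseteq\R^k$ is \textbf{thin} if its difference set $E-E$, with each element counted once, is sparse.
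\end{defn}

Both properties are preserved by Cartesian products and invertible linear maps. The sets $\{2^k\}$, $\{k!\}$ and $\{e^{\sqrt k}\}$, with $k\in\N$, are thin, because their consecutive gaps grow faster than any power of $k$.

A thin set $E$ has finitely many points in each ball. If $z_0\in E$ is a point nearest to $p$, then $\|z-z_0\|\leq2\|p-z\|$ for all $z\in E$. Hence
\begin{equation}\label{eq:thin}
\sup_{p}\sum_{z\in E}\br{p-z}^{-\theta}\leq2^\theta\sum_{d\in E-E}\br d^{-\theta}<\infty\qquad(\theta>0).
\end{equation}

\begin{lem}\label{lem:projection}
Let $(d_i)$ be sparse in $\R^2$. Then $\int_{-K}^K\sum_i\br{\pi_cd_i}^{-\theta}\,dc<\infty$ for all $K,\theta>0$. In particular, $(\pi_cd_i)$ is sparse for almost every $c$.
\end{lem}
\begin{proof}
We may assume that $\theta<1$. It suffices to show that $\int_{-K}^K|\pi_cd|^{-\theta}dc\leq C\|d\|^{-\theta}$ for $d=(x,y)\neq0$, with $C=C(K,\theta)$. If $|x|\geq2K|y|$, this follows from $|\pi_cd|\geq|x|/2$. Otherwise $|y|$ is comparable to $\|d\|$, and the integral is at most $|y|^{-\theta}\sup_s\int_{-K}^K|c-s|^{-\theta}dc$.
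\end{proof}

Let $\Lambda\subseteq\R^2$ be thin, and put $D:=\Lambda-\Lambda$. Call $c$ \textbf{good} if $\pi_c$ is injective on $\Lambda$ and $(\pi_cd)_{d\in D}$ is sparse. Almost every $c$ is good. For good $c$ the set $\pi_c\Lambda$ is thin, and \eqref{eq:thin} gives
\begin{equation}\label{eq:envelope}
\sup_{p\in\R^2}\sum_{z\in\Lambda}\br{\pi_c(p-z)}^{-\theta}\leq B_\theta(c):=2^\theta\sum_{d\in D}\br{\pi_cd}^{-\theta}.
\end{equation}
By Lemma \ref{lem:projection}, $B_\theta$ is locally integrable.

The quantity
\[
A_T(c,p):=\sum_{z\in\Lambda,\ \|p-z\|>T}\br{\pi_c(p-z)}^{-1}
\]
measures how much of the strips through distant points of $\Lambda$ is present at $p$. The following lemma is the key to the construction. It says that such strips from three generic directions never meet.

\begin{lem}\label{lem:triple}
For almost every $(c_1,c_2,c_3)\in\R^3$,
\[
\lim_{T\to\infty}\ \sup_{p\in\R^2}A_T(c_1,p)A_T(c_2,p)A_T(c_3,p)=0.
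\]
\end{lem}
\begin{proof}
Write $\pi_i$ for $\pi_{c_i}$. For $d,d'\in D$ put
\[
Q(d,d'):=(c_3-c_1)\pi_2d+(c_1-c_2)\pi_3d'=\pi_1\big(c_3\pi_2d-c_2\pi_3d',\ \pi_3d'-\pi_2d\big).
\]
If $c_2\neq c_3$ are good, the family $(\pi_2d,\pi_3d')_{d,d'\in D}$ is sparse. So is its image under the invertible map $(s,s')\mapsto(c_3s-c_2s',s'-s)$. By Lemma \ref{lem:projection}, the family $(Q(d,d'))_{d,d'\in D}$ is then sparse for almost every $c_1$. By Fubini's theorem, we may thus assume that $c_1,c_2,c_3$ are distinct and good, and that this family is sparse.

For $p\in\R^2$ and $z_1,z_2,z_3\in\Lambda$, put $t_i:=\pi_i(p-z_i)$ and $\Pi:=\br{t_1}\br{t_2}\br{t_3}$. We claim that for every $N$ there is a $T_N$, independent of $p$ and the $z_i$, such that
\begin{equation}\label{eq:claim}
\Pi\leq N\quad\Longrightarrow\quad\|p-z_1\|\leq T_N.
\end{equation}
Let $d:=z_2-z_1$ and $d':=z_3-z_1$. Evaluating the identity $(c_2-c_3)\pi_1+(c_3-c_1)\pi_2+(c_1-c_2)\pi_3=0$ at $p-z_1$ gives
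\[
-Q(d,d')=(c_2-c_3)t_1+(c_3-c_1)t_2+(c_1-c_2)t_3.
\]
If $\Pi\leq N$, the right-hand side is bounded in terms of $N$, which leaves finitely many possibilities for $(d,d')$. Then $\pi_1(p-z_1)=t_1$ and $\pi_2(p-z_1)=t_2+\pi_2d$ are bounded as well. Since $c_1\neq c_2$, this proves \eqref{eq:claim}.

For $T\geq T_N$, the product $\prod_iA_T(c_i,p)$ is therefore a sum of terms $\Pi^{-1}\leq N^{-1/2}\Pi^{-1/2}$. By \eqref{eq:envelope}, it is at most $N^{-1/2}\prod_iB_{1/2}(c_i)$.
\end{proof}

\subsection{Approximating infinitely many bumps at once}

We normalise the Fourier transform by $u(x)=\int\hat u(\xi)e^{i\xi x}d\xi$. Let $\cS_0$ be the space of real Schwartz functions $u$ with $\hat u\in\Cc^\infty(\R\setminus\{0\})$. Let $\cT$ be the span of the functions
\begin{equation}\label{eq:train}
x\mapsto\sum_{e\in E}\lambda_e\,u(x-e)\qquad(E\subseteq\R\text{ thin},\ \lambda_e\in[-1,1])
\end{equation}
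with $u\in\cS_0$. By \eqref{eq:thin}, these series converge boundedly. So every element of $\cT$ is bounded, and its spectrum (the support of its distributional Fourier transform) is a compact subset of $\R\setminus\{0\}$. Moreover $\cT\subseteq Z(\R)$, since a thin set has $o(R)$ points in an interval of length $R$, uniformly in the interval.

\begin{prop}\label{prop:random}
For all $f,g\in\cT$ and $\epsilon>0$ there exist $m\in\N$, $H_j\in\cT$ and $c_j\in\R$ such that
\[
\Big\|f\otimes g-\sum_{j=1}^mH_j\circ\pi_{c_j}\Big\|_\infty<\epsilon.
\]
\end{prop}
\begin{proof}
By bilinearity we may assume that
\[
(f\otimes g)(p)=\sum_{z\in\Lambda}\lambda_z\,(u\otimes v)(p-z)\qquad(p\in\R^2),
\]
with $\Lambda\subseteq\R^2$ thin, $|\lambda_z|\leq1$ and $u,v\in\cS_0$. Choose $K>0$ such that $\hat u(\xi)\hat v(c\xi)=0$ for all $\xi$ whenever $|c|>K$. Define $w_c\in\cS_0$ by
\[
\hat w_c(\xi):=2K|\xi|\,\hat u(\xi)\hat v(c\xi).
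\]
The map $(c,t)\mapsto w_c(t)$ is continuous, and $|w_c(t)|\leq C\br t^{-1}$ uniformly in $c$. Let $c$ be uniformly distributed on $[-K,K]$. The substitution $(\xi,\xi')=(\xi,c\xi)$ in the Fourier inversion formula gives
\begin{equation}\label{eq:radon}
(u\otimes v)(q)=\E\,w_c(\pi_cq)\qquad(q\in\R^2).
\end{equation}

For good $c$, the function $G_c(t):=\sum_{z\in\Lambda}\lambda_zw_c(t-\pi_cz)$ belongs to $\cT$. Let $c_1,\ldots,c_m$ be independent copies of $c$, and take $H_j:=G_{c_j}/m$. The error at $p$ equals
\[
\sum_{z\in\Lambda}\lambda_z\,r_m(p-z),\qquad\text{where}\quad r_m(q):=(u\otimes v)(q)-\frac1m\sum_{j=1}^mw_{c_j}(\pi_{c_j}q).
\]
We split this sum according to whether $\|p-z\|\leq T$. At most $n_T:=\#\{d\in D : \|d\|\leq2T\}$ points $z$ satisfy this inequality. Using \eqref{eq:thin} for the tail of $u\otimes v$, we find that the supremum of the error is at most
\begin{equation}\label{eq:error}
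n_T\sup_{\|q\|\leq T}|r_m(q)|+\frac{C'}T+C\sup_p\frac1m\sum_{j=1}^mA_T(c_j,p).
\end{equation}
For fixed $T$, the expectation of the first term tends to $0$ as $m\to\infty$. This follows from \eqref{eq:radon} and the law of large numbers, because the functions $w_c\circ\pi_c$ are uniformly bounded and equicontinuous on the disc $\|q\|\leq T$.

For the last term, fix $N>0$ and put
\[
b(c,p):=\min(A_T(c,p),N),\qquad\Gamma_{N,T}:=\sup_p\,b(c_1,p)\,b(c_2,p)\,b(c_3,p).
\]
The suprema over $p$ are lower semicontinuous in the $c_j$, hence measurable. By \eqref{eq:envelope}, $A_T(c,p)\leq b(c,p)+(B_1(c)-N)_+$ for good $c$. In the expansion of $(\sum_jb(c_j,p))^3$, at most $3m^2$ terms have a repeated index. By Jensen's inequality we therefore get
\[
\E\sup_p\frac1m\sum_{j=1}^mA_T(c_j,p)\leq\E\,(B_1(c)-N)_++\Big(\E\,\Gamma_{N,T}+\frac{3N^3}m\Big)^{1/3}.
\]
The first summand tends to $0$ as $N\to\infty$. For fixed $N$, Lemma \ref{lem:triple} and bounded convergence give $\E\,\Gamma_{N,T}\to0$ as $T\to\infty$. Choosing first $N$, then $T$, and then $m$ large makes the expectation of \eqref{eq:error} smaller than $\epsilon$. So some choice of good $c_j$ has the required property.
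\end{proof}

\subsection{Packing into one activation function}

\begin{thm}\label{thm:perturbation}
Let $f$ be of the form \eqref{eq:train}, with $u$ an arbitrary real Schwartz function, and let $\epsilon>0$. There is a shallow, Lipschitz continuous $\varphi\in Z(\R)$, extending to an entire function, such that
\[
\|\varphi-f\|_\infty<\epsilon,\qquad f\in\overline{\cN^1_\varphi(\R)},\qquad\Cr(\R^n)\subseteq\overline{\cN^1_\varphi(\R^n)}\quad(n\in\N).
\]
\end{thm}
\begin{proof}
We first show that $f\in\overline\cT$. Let $\rho$ be a real Schwartz function with $\int\rho=1$ whose Fourier transform is compactly supported and constant near $0$. Put $\rho_R:=R^{-1}\rho(\cdot/R)$ and $u_R:=u*\rho_{1/R}-u*\rho_R\in\cS_0$. As $R\to\infty$, we have $u*\rho_{1/R}\to u$ in the Schwartz topology, while
\[
\sup_x\br x^{1/2}|u*\rho_R(x)|\leq\|\br\cdot^{1/2}u\|_1\,\|\br\cdot^{1/2}\rho_R\|_\infty=O(R^{-1/2}).
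\]
By \eqref{eq:thin} with $\theta=\frac12$, replacing $u$ by $u_R$ in \eqref{eq:train} gives elements of $\cT$ that converge uniformly to $f$.

Start with a countable subset of $\cT$ that contains a sequence converging to $f$ and a nonzero element of $\cS_0$. For each pair of its elements and each accuracy $1/k$, adjoin the functions $H_j$ of Proposition \ref{prop:random}. Repeat this step indefinitely and take the union. We obtain a countable set $\{f_1,f_2,\ldots\}\subseteq\cT$ with
\begin{equation}\label{eq:closed system}
f_i\otimes f_j\in\overline{\spn}\{f_k\circ\pi_c : k\in\N,\ c\in\R\}\qquad(i,j\in\N).
\end{equation}
We number it so that $\|f_1-f\|_\infty<\epsilon/2$.

The spectrum of $f_i$ lies in a set $\{r_i\leq|\xi|\leq R_i\}$ with $0<r_i<R_i$. Choose $\kappa_i>0$ with $\kappa_1=1$ and $\kappa_{i+1}R_{i+1}<\kappa_ir_i$. Choose $\epsilon_i>0$ with $\epsilon_1=1$ and $\sum_{i\geq2}\epsilon_i\|f_i\|_\infty<\epsilon/2$. Define
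\[
\varphi(x):=\sum_{i=1}^\infty\epsilon_i\,f_i(\kappa_ix).
\]
Then $\varphi\in Z(\R)$ and $\|\varphi-f\|_\infty<\epsilon$. Being bounded with compact spectrum, $\varphi$ is Lipschitz continuous and extends to an entire function.

The spectrum of the $i$-th summand has positive distance from the union of the spectra of the other summands. So there is a real Schwartz function $g_i$ with $\varphi*g_i=\epsilon_if_i(\kappa_i\,\cdot)$. As $\varphi$ is bounded and uniformly continuous, $\varphi*g_i$ lies in the closed span of its translates. Hence $f_i\in\overline{\cN^1_\varphi(\R)}$ for all $i$. This gives $f\in\overline{\cN^1_\varphi(\R)}$. Since some $f_i$ lies in $C_0(\R)\setminus\{0\}$, it also gives $\Cr(\R^n)\subseteq\overline{\cN^1_\varphi(\R^n)}$, by \eqref{eq:vN}.

Finally, by \eqref{eq:closed system}, $\overline{\cN^1_\varphi(\R^2)}$ contains all $f_i\otimes f_j$. It therefore contains all functions $f_i(\kappa_ix)f_j(\kappa_jy)$, and hence $\varphi\otimes\varphi$. By Theorem \ref{thm:criterion}, $\varphi$ is shallow.
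\end{proof}

Adding a large linear term makes these activation functions strictly increasing while keeping them shallow. So monotonicity cannot replace the assumption of Corollary \ref{cor:tame}.

\begin{proof}[Proof of Theorem \ref{thm:exotic}]
Fix $u\in\Cc^\infty((-\frac12,\frac12))$ with $u(0)=1$.

Let $E:=\{e^{\sqrt k} : k\in\N\}$, whose gaps exceed $1$. Let $f_\lambda$ be given by \eqref{eq:train} with independent uniform signs $\lambda_e$, so that $f_\lambda(e)=\lambda_e$. We claim that for each fixed bounded Lipschitz $\varphi$, almost surely $f_\lambda\notin\overline{\cN^1_\varphi(\R)}$.

Consider the one-layer networks with $m$ neurons and all parameters in $[-m,m]$. Their restrictions to $[0,R]$ admit a $\frac12$-net of size $O(R^{3m})$ in the supremum norm. If one of these networks is at distance less than $\frac12$ from $f_\lambda$, then some element of the net has sign $\lambda_e$ at each of the $\lfloor\log^2R\rfloor$ points $e\in E\cap[0,R]$. This has probability $O(R^{3m}2^{-\log^2R})$, which tends to $0$ as $R\to\infty$. Taking the union over $m$ proves the claim.

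By Theorem \ref{thm:perturbation}, on the other hand, every $f_\lambda$ lies in $\overline{\cN^1_\varphi(\R)}$ for some $\varphi$ as in that theorem. So uncountably many distinct spaces $\overline{\cN^1_\varphi(\R)}$ arise in this way. None of them equals $\Cr(\R)=\R1+C_0(\R)$, because $f_\lambda$ has no limit at $+\infty$. The same statements hold on $\R^n$, since $g\in\overline{\cN^1_\varphi(\R)}$ if and only if $x\mapsto g(x_1)$ lies in $\overline{\cN^1_\varphi(\R^n)}$. These spaces are algebras by Proposition \ref{prop:criterion}.

For the last assertion, take $\varphi_0(x):=\sum_{k\geq2}u(x-k!)$. By Theorem \ref{thm:perturbation}, it is a uniform limit of shallow functions in $Z(\R)$. For $k,l\geq2$, define the functional
\[
\Omega_{k,l}F:=(\Delta_{(1,0)}\Delta_{(0,1)}F)(k!,l!).
\]
It has norm $4$, and $\Omega_{k,l}(\varphi_0\otimes\varphi_0)=1$.

Consider a neuron $\varphi_0(\alpha x+\beta y+\gamma)$. If $\alpha\beta=0$, it is annihilated by every $\Omega_{k,l}$. Otherwise, for any sufficiently large $l$, the four numbers $t=\alpha s+\beta(l!+s')+\gamma$ with $s,s'\in\{0,1\}$ satisfy $|t|>1$. As $k\to\infty$, the distance from $\alpha k!+t$ to the set of factorials tends to $|t|$ if $\alpha=1$, and to $\infty$ if $\alpha\neq1$. So for large $k$ the neuron vanishes at all four points used by $\Omega_{k,l}$.

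Each element of $\cN^1_{\varphi_0}(\R^2)$ is therefore annihilated by some $\Omega_{k,l}$, and has distance at least $\frac14$ from $\varphi_0\otimes\varphi_0$. By Proposition \ref{prop:criterion}, $\varphi_0$ is not shallow.
\end{proof}

\section{Open questions}

For a shallow $\varphi\in Z(\R)$, the set $\{|\varphi|>\epsilon\}$ has measure $o(R)$ in intervals of length $R$. In the examples of Section \ref{sct:exotic}, this measure is $O(R^\theta)$ for every $\theta>0$. We do not know whether the stronger bound is necessary.

In all our examples with $\varphi$ bounded and nonconstant, the algebra $\overline{\cN^1_\varphi(\R^n)}$ either equals $\AP(\R^n)$ or contains $\Cr(\R^n)$. Is this always so? By Theorem \ref{thm:criterion} and \eqref{eq:vN}, the question is whether $\overline{\cN^1_\varphi(\R)}\cap C_0(\R)\neq\{0\}$ for every nonzero shallow $\varphi\in Z(\R)$. A positive answer would single out the commutative Weyl and resolvent algebras as the only two minimal ones.

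Finally, the third input variable is used only in Section \ref{sct:unbounded}, to prove boundedness up to a linear term. We do not know whether condition 2 of Theorem \ref{thm:criterion} can always be tested on $\R^2$.

\end{document}
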